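# Constrained Pricing under Mixed Logit with Two Random Coefficients and Bounded Price Effects: A PTAS for Any Number of Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing approximation schemes for mixed logit pricing take time exponential in the number $T$ of customer segments, and they require all segments to share their price sensitivities. We remove both restrictions for models with *two random taste coefficients*, whose distribution may be arbitrary and arbitrarily dispersed. We assume that prices and any remaining heterogeneity move utilities by at most $\Lambda$, and that some feasible price vector has all entries within a factor $e^{\Lambda}$ of the largest price cap. For $m$ products and $K$ capacity constraints, we compute feasible $(1-\varepsilon)$-optimal prices in time $f(\varepsilon,\Lambda,K)\,(m+T)^{O(1)}$. Continuous mixtures follow by sampling, given a lower bound on the purchase probability. The boundary is sharp. Unless P = NP, no polynomial-time approximation scheme (PTAS) exists for three coefficients, or for one coefficient and unboundedly many constraints, even for a constant $\Lambda$. The algorithm rests on a structure theorem: every two-coefficient logit demand matrix is close to a matrix of sublogarithmic rank across all cuts of a binary tree.

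**Notation:** Vectors are in bold, and $[m]=\{1,\dots,m\}$. For weights $w$ and a set $E$, $w(E)$ is the total weight of $E$. Constants in $O(\cdot)$ are absolute. Running times count real arithmetic operations, with exponentials, square roots and singular value decompositions as polynomial-cost primitives.

## 1 Introduction

### 1.1 Motivation

In applied work, mixed logit demand is often specified through random coefficients (Berry, Levinsohn and Pakes, 1995). Each product has a few characteristics, and each customer draws tastes for them from a population distribution. That distribution is represented by simulation draws or by a nonparametric grid. The resulting finite mixture has very many segments, although the tastes lie in a low-dimensional space.

The global guarantees for pricing apply to the opposite regime. The schemes of van de Geer and den Boer (2022) and Pham and Mai (2026) are polynomial only for a bounded number of segments. Pham and Mai leave continuous and nonparametric mixtures as an open direction, and they identify segment-dependent price sensitivities as an obstacle to their techniques. We ask whether the dimension of the tastes can replace the number of segments. Under bounded price effects, it can exactly up to dimension two.

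### 1.2 Technical Contributions

- *Structure of two-coefficient demand.* Segments and products can be placed at the leaves of a binary tree so that, up to a small error, the demand matrix has rank $o(\log(m+T))$ across every cut (Theorem 1). No assumption on the tastes, characteristics or segment weights is needed.
- *Constrained pricing.* Under the boundedness assumptions (A1)–(A2) of Section 2, and for a fixed number of capacity constraints, we obtain a PTAS whose exponent is an absolute constant (Theorem 2). Price sensitivities may depend on both the segment and the product. Corollary 1 treats continuous mixtures.
- *Hardness.* Under the same assumptions, a third coefficient makes the problem APX-hard. So does an unbounded number of capacity constraints (Theorem 3).

### 1.3 Literature Review

Hanson and Martin (1996) observed that logit revenue is not concave in prices. Li et al. (2019) showed that concavity in market shares is lost under mixing. For segment-independent sensitivities, van de Geer and den Boer (2022) gave a scheme that is exponential only in $T$. Pham and Mai (2026), the starting point of this paper, added linear price constraints through a bilinear exponential-cone formulation. Marandi and Lurkin (2023) and Zhu, He and Tawarmalani (2026) allow general sensitivities and give exact methods without polynomial bounds. In a deterministic choice model, Chalermsook et al. (2012) obtain a quasi-polynomial scheme for two attributes and hardness in higher dimension.

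We use several known ideas. Breadth-first layering and path separators come from planar graph algorithms (Lipton and Tarjan, 1979; Baker, 1994). Removing the *neighborhoods* of paths was used for unit disk graphs by Yan, Xiang and Dragan (2012). Our planar drawing is the parametrization of Minty (1962). Our exchange inequality is the two-point case of cyclical invariance in entropic transport (Bernton, Ghosal and Nutz, 2022). Low-rank approximation of dense blocks follows Frieze and Kannan (1999). Low rank across tree cuts underlies rank-width (Oum and Seymour, 2006) and hierarchically semiseparable matrices (Chandrasekaran, Gu and Pals, 2006).

Planar methods do not apply directly. A segment may spread its demand over arbitrarily many products, each of which matters individually to other segments. The new ingredient is a graph on segment–product *pairs* that has planar-type separators and whose neighborhoods are dominated by rank-one matrices.

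### 1.4 Managerial Insights

Under our assumptions, a fine segmentation is not in itself a barrier to global optimization. If the large differences between customers fit on a two-dimensional perceptual or geographic map, adding segments raises the running time only polynomially. The constants are very large, so this is a statement about complexity. We make no claim of practical speed and report no experiments.

**Paper Outline:** Section 2 states the problem. Section 3 develops the structure theorem, and Section 4 derives the PTAS. Section 5 gives the hardness results, and Section 6 concludes. Proofs are in the appendix.

## 2 Problem Formulations

### 2.1 Model Setup

Product $i\in[m]$ has a price $p_i\in[L_i,U_i]$ with $L_i\ge0$. Segment $t\in[T]$ has probability $d_t>0$ and utilities $u_{ti}(p_i)=a_{ti}-b_{ti}p_i$. Expected revenue is

$$R(\mathbf p)=\sum_{t\in[T]} d_t\,\frac{\sum_i p_i\,e^{u_{ti}(p_i)}}{1+\sum_i e^{u_{ti}(p_i)}}.$$

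The model has *$r$ random coefficients* if the input includes tastes $\mathbf z_t\in\mathbb R^r$, characteristics $\mathbf x_i\in\mathbb R^r$ and intercepts $c_t,g_i$ satisfying the following assumption.

**(A1)** With $\bar u_{ti}=c_t+g_i+\mathbf z_t\cdot\mathbf x_i$, we have $|u_{ti}(p)-\bar u_{ti}|\le\Lambda$ for all $t$, $i$ and $p\in[L_i,U_i]$.

No bound is placed on $c_t$, $g_i$, $\mathbf z_t$ or $\mathbf x_i$. The usual specification $u_{ti}=\bar u_{ti}-b_{ti}p_i$ satisfies (A1) when $0\le b_{ti}U_i\le\Lambda$, a condition that caps own-price elasticities. Further random coefficients are allowed if their total contribution is bounded. Ideal-point utilities $-\|\mathbf z_t-\mathbf x_i\|^2$ are covered by expanding the square.

### 2.2 Constrained Price Optimization Problem

We use the feasible set of Pham and Mai (2026),

$$\mathcal P=\Big\{\mathbf p:\ L_i\le p_i\le U_i\ \ (i\in[m]),\quad \sum_i\alpha_{ki}p_i\le\beta_k\ \ (k\in[K])\Big\},\qquad \alpha_{ki}\ge0,$$

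and write $R^*=\max_{\mathbf p\in\mathcal P}R(\mathbf p)$. A second assumption converts additive error into relative error.

**(A2)** Some $\mathbf p\in\mathcal P$ has $\min_ip_i\ge e^{-\Lambda}\max_iU_i>0$.

## 3 Low-Rank Structure of Two-Coefficient Demand

We call the $n=m+T$ segments and products *elements*. A *pair* is $e=(t,i)$, and its *ends* are $t$ and $i$. A *logit kernel* is a system of weights

$$w_{ti}=\exp(c'_t+g_i+\mathbf z_t\cdot\mathbf x_i),\qquad \mathbf z_t,\mathbf x_i\in\mathbb R^2,\qquad \sum_{t,i}w_{ti}=1.$$

Give the elements the weights $\pi_t=1/n+\sum_iw_{ti}$ and $\pi_i=1/n+\sum_tw_{ti}$, which sum to $3$. The *density* of a pair is $\lambda_{ti}=w_{ti}/(\pi_t\pi_i)$. Put $D=\lceil\log_{3/2}(3n)\rceil$.

### 3.1 The Conflict Graph

The *conflict graph* has the pairs as vertices, with adjacency

$$(t,i)\sim(s,j)\iff(\mathbf z_t-\mathbf z_s)\cdot(\mathbf x_i-\mathbf x_j)\le0.$$

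Every pair is adjacent to itself. We write $\Gamma(F)$ for the set of pairs adjacent to a member of $F$. Components of a set of pairs are taken in the induced subgraph.

**Proposition 1.**

(a) *Pairs with a common end are adjacent.*

(b) *If $(t,i)\sim(s,j)$, then $w_{ti}w_{sj}\le w_{tj}w_{si}$.*

(c) *Draw $(t,i)$ at the point $\mathbf z_t+\mathbf x_i$. If $e\sim e'$, $f\sim f'$, and the line segments $ee'$ and $ff'$ meet, then one of $e,e'$ is adjacent to one of $f,f'$.*

The graph may contain large cliques, but property (c) is enough to produce separators.

**Proposition 2.** *Let $v$ be a set of elements. Call a set of pairs heavy if its ends that lie in $v$ have total weight above $\pi(v)/2$. Given a set $E$ of pairs, lengths $\ell_e\ge0$ and $\Delta>0$, one can find $Z,F\subseteq E$ in polynomial time such that*

$$w(Z)\le\frac1\Delta\sum_{e\in E}w_e\ell_e,\qquad \sum_{f\in F}\ell_f\le12\Delta,$$

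*and no component of $E\setminus(Z\cup\Gamma(F))$ is heavy.*

### 3.2 Splitting a Set of Segments and Products

A set of pairs is a *block of volume $V$* if there are probability vectors $\mu$ on segments and $\nu$ on products with $w_{ti}\le V\mu_t\nu_i$ on the set. A subset of a block is a block of the same volume. Proposition 1(b) turns neighborhoods into blocks.

Let $v$ contain at least two elements, let $W=\pi(v)$, and fix $M\ge1$. We use three kinds of split, each specified by sets of pairs $H\subseteq E$.

- *Ordinary split:* $E$ consists of the pairs with both ends in $v$ and $\lambda_e\ge1/(MW)$, and $H=\{e\in E:\lambda_e\le M/W\}$.
- *Product split:* $E=H$ consists of all pairs whose product is in $v$.
- *Segment split:* $E=H$ consists of all pairs whose segment is in $v$.

In each case put $h=w(H)+W/D$.

**Proposition 3.** *Let $\delta\in(0,1]$, and for an ordinary split assume $M\ge(D/\delta)^2$. In polynomial time one can find a partition of $v$ into two nonempty children, a set of discarded pairs, and a family of blocks in $E$, with the following properties.*

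(a) *Each child is a singleton or has weight at most $2W/3$.*

(b) *The discarded weight is at most $20\delta h$. There are at most $12/\delta$ blocks, of total volume at most $12h/\delta$.*

(c) *Call a pair free if it is neither discarded nor in a block. No free pair has its ends in different children. In a product split, if $(t,i)$ and $(t,i')$ are free and $i,i'\in v$, then $i$ and $i'$ lie in the same child. The symmetric statement holds for a segment split.*

(d) *In an ordinary split, every pair in a block has density at most $M^3/W$.*

### 3.3 The Structure Theorem

Let $B$ be a matrix in which each segment owns at most $N$ rows and each product owns at most $N$ columns. We say that $B$ is *dominated by $w$* if every entry belonging to $(t,i)$ has absolute value at most $w_{ti}$.

For a set $v$ of elements, define the *cut matrix* $B^v$ as follows. Take $B$ with the columns outside $v$ set to zero, and subtract $B$ with the rows outside $v$ set to zero. Only entries with exactly one owner in $v$ remain, and $B^{v\cup v'}=B^v+B^{v'}$ for disjoint $v,v'$. We identify a tree node with the set of leaves below it.

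**Theorem 1 (Sublogarithmic cut rank).** *Let $B$ be dominated by a logit kernel, and let $\eta\in(0,1/2]$. In time polynomial in $n$, $N$ and $1/\eta$, one can compute a binary tree of depth at most $D$ whose leaves are the elements, and a matrix $\tilde B$, such that:*

(a) *$\|(B-\tilde B)\boldsymbol\phi\|_1\le\eta$ whenever $\|\boldsymbol\phi\|_\infty\le1$;*

(b) *for every node $v$, the rank of $\tilde B^v$ is at most $\tau=(N/\eta)^{O(1)}D^{7/8}$;*

(c) *the absolute values of the entries of $\tilde B$ sum to at most $(ND/\eta)^{O(1)}$.*

A pair belongs to $H$ in only $O(\log(D/\eta))$ ordinary splits, so these splits lose little weight in total. Used alone, they would accumulate rank at each of the $D$ levels. Occasional runs of product and segment splits compress the accumulated rank, which brings it below $\log n$.

## 4 PTAS for Constrained Pricing with Two Random Coefficients

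### 4.1 Reformulation

Rescale prices so that $\max_iU_i=1$. Define

$$q_{t0}=\frac1{1+\sum_je^{\bar u_{tj}}},\qquad q_{ti}=q_{t0}e^{\bar u_{ti}},\qquad S=\sum_t\sum_{i\in[m]}d_tq_{ti},\qquad w_{ti}=\frac{d_tq_{ti}}S.$$

Then $w$ is a logit kernel. By (A1), $\kappa_{ti}(p)=e^{u_{ti}(p)-\bar u_{ti}-\Lambda}$ lies in $[e^{-2\Lambda},1]$. With

$$y_t=\sum_iw_{ti}\,p_i\,\kappa_{ti}(p_i),\qquad y'_t=\sum_iw_{ti}\,\kappa_{ti}(p_i),$$

the objective becomes

$$\frac{R(\mathbf p)}S=\sum_tF_t(y_t,y'_t),\qquad F_t(y,y')=\frac{y}{e^{-\Lambda}q_{t0}+(S/d_t)\,y'}.\tag{1}$$

Let $w_t=\sum_iw_{ti}$, so that $(S/d_t)w_t=1-q_{t0}$. On the box $[0,w_t]\times[e^{-2\Lambda}w_t,w_t]$, the denominator lies in $[e^{-2\Lambda},1]$. Hence both partial derivatives of $F_t$ are at most $e^{4\Lambda}$ in absolute value. We extend $F_t$ to $\mathbb R^2$ by clipping its arguments to the box, which makes it $e^{4\Lambda}$-Lipschitz in the $\ell_1$ norm. By (A2),

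$$R^*/S\ge e^{-3\Lambda}.\tag{2}$$

Assumption (A1) gives $|b_{ti}|(U_i-L_i)\le2\Lambda$. Moving each $p_i$ by at most $\eta(U_i-L_i)$ therefore changes $\kappa_{ti}$ by at most $2\Lambda\eta$ and $p_i\kappa_{ti}$ by at most $(2\Lambda+1)\eta$. The resulting change in $R/S$ is at most

$$(4\Lambda+1)e^{4\Lambda}\eta.\tag{3}$$

Set $\eta=1/\lceil(12\Lambda+7)e^{7\Lambda}/\varepsilon\rceil$, and restrict $p_i$ to $N=1/\eta+1$ equally spaced values in $[L_i,U_i]$. Give each segment two rows, and give each product one column per grid price $p$, with entries $w_{ti}p\kappa_{ti}(p)$ and $w_{ti}\kappa_{ti}(p)$. This matrix $B$ is dominated by $w$. If $\boldsymbol\phi$ is the indicator of the chosen grid prices, then $B\boldsymbol\phi$ lists all the values $(y_t,y'_t)$.

### 4.2 A Dynamic Programming Scheme

Apply Theorem 1 to $B$. Let $\sigma_v$ be the sum of the absolute entries of $\tilde B^v$, and put $\zeta=\eta/(1+3\sum_v\sigma_v)$.

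**Demand states.** Given finitely many vectors, one can select from them, in polynomial time, a basis of their span in which every given vector has coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Apply this to the nonzero columns of $\tilde B^v$, normalized in $\ell_1$. For $\|\boldsymbol\phi\|_\infty\le1$, the vector $\tilde B^v\boldsymbol\phi$ then has coefficients in $[-2\sigma_v,2\sigma_v]$.

Let $\mathcal N_v$ consist of the combinations whose coefficients are multiples of $\zeta\sigma_v/\tau$ in this range, with $\mathcal N_v=\{\mathbf 0\}$ if $\tilde B^v=0$. Then $|\mathcal N_v|\le(4\tau/\zeta+1)^\tau$, and each such $\tilde B^v\boldsymbol\phi$ is within $\ell_1$ distance $\zeta\sigma_v$ of $\mathcal N_v$.

**Capacity states.** Let $\beta'_k=\beta_k-\sum_i\alpha_{ki}L_i\ge0$. The admissible *loads* for constraint $k$ are $0$ and those numbers

$$\frac{\eta\beta'_k}{n}\Big(1+\frac{\eta}{D+1}\Big)^j,\qquad j=0,1,\dots,$$

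that do not exceed $\beta'_k$.

**Labelings.** A labeling gives each node $v$ a vector $\boldsymbol\xi_v\in\mathcal N_v$ and $K$ admissible loads. It also gives each product a grid price. It is *valid* if the following hold.

1. At a product leaf $i$, the vector $\boldsymbol\xi_i$ is within $\ell_1$ distance $\zeta\sigma_i$ of the chosen column of $\tilde B$. The $k$-th load is at least $\alpha_{ki}(p_i-L_i)$.
2. At a node $v$ with children $v',v''$, we have $\|\boldsymbol\xi_v-\boldsymbol\xi_{v'}-\boldsymbol\xi_{v''}\|_1\le\zeta(\sigma_v+\sigma_{v'}+\sigma_{v''})$. Each load is at least the sum of the children's loads.

At a segment leaf $t$, the vector $\boldsymbol\xi_t$ is supported on the two rows of $t$. The *value* of a labeling is $\sum_tF_t(-\boldsymbol\xi_t)$. All conditions are local to the tree, so a bottom-up recursion finds a valid labeling of maximum value. The algorithm returns its prices.

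### 4.3 Complexity Discussion

**Theorem 2 (PTAS for any number of segments).** *Assume (A1) with $r\le2$, and (A2). For $\varepsilon\in(0,1/2]$, the algorithm returns $\mathbf p\in\mathcal P$ with $R(\mathbf p)\ge(1-\varepsilon)R^*$ in time*

$$2^{\left((K+1)e^{\Lambda}/\varepsilon\right)^{O(1)}}\,(m+T)^{O(1)}.$$

**Corollary 1 (Continuous mixtures).** *Let the customer parameters $(c,\mathbf z,\mathbf a,\mathbf b)$ follow any distribution from which we can sample. Assume that (A1) holds almost surely with $r\le2$, and that (A2) holds. Suppose the overall purchase probability at some feasible price vector is at least a known $s_0>0$. Then a feasible $(1-\varepsilon)$-optimal price vector can be found with probability at least $2/3$, within the time bound of Theorem 2 with $m+T$ replaced by $m/s_0$.*

**Remark 1 (Comparison to Pham and Mai, 2026).** Their branch-and-bound bound has a factor $\varepsilon^{-T}$ and requires $b_{ti}=b_i$. Theorem 2 is polynomial in $T$ and allows segment-dependent sensitivities. For small $T$ their method has a far better dependence on $\varepsilon$, and it accepts any number of constraints. Theorem 3(b) shows that the latter feature cannot survive when $T$ is unbounded.

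## 5 Hardness beyond Two Coefficients and Few Constraints

**Theorem 3.** *There are constants $\Lambda$ and $\varepsilon_0>0$ such that finding a $(1-\varepsilon_0)$-optimal price vector is NP-hard in each of the following cases:*

(a) *$r=3$ and $K=0$;*

(b) *$r=1$ and $K$ is part of the input.*

*This holds under (A1)–(A2), with $a_{ti}=\bar u_{ti}$, a single common price sensitivity, and all price ranges equal to $[1,2]$.*

Part (a) uses the vertex cover gadget of Guruswami et al. (2005), placed on the moment curve.

## 6 Conclusion

Under (A1)–(A2) and a fixed number of capacity constraints, mixed logit pricing has a PTAS for two random coefficients and, unless P = NP, none for three. The number of segments and the shape of the taste distribution play no role in this boundary. Our running time is doubly exponential in $\Lambda$. We leave open whether the pure two-coefficient model has a PTAS without a bound on price effects, and whether pairwise price constraints can be added.

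## Appendix A: Missing Proofs

### A.1 Proof of Proposition 1

Part (a) is immediate. Part (b) follows from

$$\frac{w_{ti}w_{sj}}{w_{tj}w_{si}}=\exp\big((\mathbf z_t-\mathbf z_s)\cdot(\mathbf x_i-\mathbf x_j)\big).$$

For (c), view a pair as the point $(\mathbf z,\mathbf x)\in\mathbb R^4$, and let $\chi(\mathbf z,\mathbf x)=\mathbf z\cdot\mathbf x$. Then $e\sim f$ means $\chi(e-f)\le0$.

Choose independent random points $X\in\{e,e'\}$ and $Y\in\{f,f'\}$ whose drawings both have the meeting point as their mean. Let $a$ and $b$ be the probabilities of $e$ and $f$. Then $\mathbb EX-\mathbb EY=(\mathbf v,-\mathbf v)$ for some $\mathbf v\in\mathbb R^2$. Since $\chi$ is a quadratic form,

$$\mathbb E\,\chi(X-Y)=-\|\mathbf v\|^2+a(1-a)\chi(e-e')+b(1-b)\chi(f-f')\le0.$$

Hence $\chi(X-Y)\le0$ for some outcome. ∎

### A.2 Proof of Proposition 2

Any two heavy sets contain pairs with a common end. By Proposition 1(a), the union of two connected heavy sets is therefore connected.

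**(i) Three paths suffice.** Let $E'$ be a connected set of pairs with a rooted spanning tree. A *branch* is the tree path from some pair $e$ to the root, together with one neighbor of $e$ in $E'$. We claim that some union $F'$ of three branches leaves no heavy component in $E'\setminus\Gamma(F')$. This is clear if $|E'|\le2$.

Draw $E'$ with straight edges as in Proposition 1(c). Two sets with no adjacency between them have disjoint drawings. This property survives a small perturbation, so we may assume that the points are distinct and that no three are collinear. Turn the crossings into vertices, and add edges to the resulting plane graph until it triangulates the sphere.

Each vertex $a$ of the triangulation lies on a drawn edge. So there is a branch $F_a$ whose drawing contains a path $\gamma_a$ from $a$ to the root.

Suppose the claim fails. Then every face $\varphi=abc$ has a heavy component $C_\varphi$ of $E'\setminus\Gamma(F_a\cup F_b\cup F_c)$.

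For an edge $ab$ of the triangulation, the mod-2 sum $\gamma_a+ab+\gamma_b$ has even degrees. It is therefore the boundary of exactly two complementary sets of faces. Let $\varphi,\varphi'$ be the two faces containing $ab$. The set $C_\varphi\cup C_{\varphi'}$ is connected and avoids $\Gamma(F_a\cup F_b)$, so its drawing is connected and misses $\gamma_a\cup\gamma_b$. All faces touching this drawing thus belong to one of the two sets. Let $I_{ab}$ be the other set.

For $\varphi=abc$, the mod-2 sum $I_{ab}+I_{bc}+I_{ca}$ has the same boundary as $\varphi$. Hence it equals $\{\varphi\}$ or the complement of $\{\varphi\}$. A face touching $C_\varphi$ differs from $\varphi$ and belongs to none of the three sets. Therefore

$$I_{ab}+I_{bc}+I_{ca}=\{\varphi\}.$$

Sum this identity over all faces. The left side vanishes, because each edge lies on two faces. The right side is the set of all faces. This contradiction proves the claim. Suitable branches can be found by enumeration.

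**(ii) Layering.** Put every pair with $\ell_e>\Delta$ into $Z$. In each remaining component choose a root. Let $\operatorname{dist}(e)$ be the least total length of a path from the root to $e$, counting both endpoints. Assign to $e$ the interval $[\operatorname{dist}(e)-\ell_e,\operatorname{dist}(e)]$. Adjacent pairs have intersecting intervals.

For $\omega$ uniform in $[0,\Delta)$, add to $Z$ every pair whose interval meets $\omega+\Delta\mathbb Z$. Each pair is in $Z$ with probability at most $\ell_e/\Delta$. There are only $O(|E|)$ different outcomes, so we can find one that satisfies the bound on $w(Z)$.

**(iii) Trimming.** The set $E\setminus Z$ has at most one heavy component $C$. If it has none, take $F=\emptyset$. Otherwise, the intervals of $C$ all lie in a single open interval $(a,a+\Delta)$.

Apply (i) to the rooted component from (ii) that contains $C$, using a shortest-path tree. Let $F$ consist of the members of $F'$ that are adjacent to $C$. Then $\Gamma(F)\cap C=\Gamma(F')\cap C$, so no heavy component remains.

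The interval of every member of $F$ lies in $[a-\Delta,a+2\Delta]$. Along a tree path the intervals have disjoint interiors. Each branch therefore contributes length at most $3\Delta$, plus $\Delta$ for its extra neighbor. The total is at most $12\Delta$. ∎

### A.3 Proof of Proposition 3

**(i) Regular neighbors.** Let $e=(t,i)$ and $f=(s,j)$ be adjacent members of $E$. Call $e$ a *regular* neighbor of $f$ if both $(t,j)$ and $(s,i)$ belong to $H$. Put

$$A_j=\sum_{t:(t,j)\in H}w_{tj},\qquad A_s=\sum_{i:(s,i)\in H}w_{si},\qquad V_f=\frac{A_jA_s}{w_f}.$$

By Proposition 1(b), the regular neighbors of $f$ form a block of volume $V_f$. In particular, their weight is at most $V_f$. Moreover,

$$\sum_{f\in E}w_fV_f\le w(H)^2\le h^2.\tag{4}$$

Let $\operatorname{irr}(f)$ be the weight of the other neighbors of $f$ in $E$. We claim that

$$\sum_{f\in E}w_f\operatorname{irr}(f)\le4\delta^2h^2,\qquad \sum_{f\in E\setminus H}w_fV_f\le\delta^2h^2.\tag{5}$$

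Both sums vanish for product and segment splits. For an ordinary split, the pairs inside $v$ have total weight at most $W$. Summing over these pairs gives

$$\sum_{\lambda_{si}>M/W}\pi_s\pi_i\le\frac{W^2}M,\qquad \sum_{\lambda_{si}<1/(MW)}w_{si}\le\frac WM.\tag{6}$$

Expand the first sum in (5) into terms $w_{ti}w_{sj}$.

- For terms with $\lambda_{si}>M/W$, summing over $t$ and $j$ gives at most $\pi_i\pi_s$. By (6), these terms contribute at most $W^2/M$.
- For terms with $\lambda_{si}<1/(MW)$, use $w_{ti}w_{sj}\le w_{tj}w_{si}$. By (6), these terms contribute at most $W\cdot W/M$.
- The two cases in which $(t,j)\notin H$ are symmetric.

For the second sum in (5), use $w_fV_f\le\pi_s\pi_j$ and (6). Since $W^2/M\le\delta^2h^2$, the claim follows.

**(ii) Applying the separator.** Set $\Delta=\delta h$ and

$$\ell_f=\operatorname{irr}(f)+\begin{cases}\delta^2(h+V_f),&f\in H,\\ V_f,&f\in E\setminus H.\end{cases}$$

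By (4) and (5), $\sum_fw_f\ell_f\le7\delta^2h^2$. Proposition 2 gives $w(Z)\le7\delta h$ and $\sum_{f\in F}\ell_f\le12\delta h$.

The blocks are the sets of regular neighbors of the members of $F\cap H$. The bound on the total length shows that there are at most $12/\delta$ of them, with total volume at most $12h/\delta$.

Discard $Z$, the irregular neighbors of members of $F$, and the regular neighbors of members of $F\setminus H$. These have total weight at most $19\delta h$. In an ordinary split, also discard the pairs inside $v$ that are not in $E$. By (6), their weight is at most $W/M\le\delta h$. This proves (b).

In an ordinary split, a regular neighbor $e$ of $f\in H$ satisfies $\lambda_e\lambda_f\le\lambda_{tj}\lambda_{si}\le M^2/W^2$. Since $\lambda_f\ge1/(MW)$, part (d) follows.

**(iii) The partition.** The free pairs of $E$ are exactly $E\setminus(Z\cup\Gamma(F))$. For each component of this set, form a group from its ends in $v$. By Proposition 1(a) these groups are disjoint, and each has weight at most $W/2$. Every other element of $v$ is a group by itself.

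If some group has weight at least $W/3$, make it one child. Otherwise, collect groups until their weight first reaches $W/3$. The remaining elements form the other child. This proves (a). No group is divided, which proves (c). ∎

### A.4 Proof of Theorem 1

We prove the theorem with error $O(N^2\eta)$ in (a). Rescaling $\eta$ then gives the statement. Put

$$M=\max\{10^{10},(D/\eta)^4\},\qquad Q=\lceil4\log_{3/2}M\rceil,\qquad J=\lceil D^{1/7}\rceil,\qquad G=\lceil D/J\rceil,$$

and let $\delta_0=\eta/Q$ and $\delta_1=\eta/(JQ)$. Since $Q\le M^{1/4}$, we have $M\ge(D/\delta_0)^2$.

**(i) The tree.** Starting from the set of all elements, apply Proposition 3 until only singletons remain. Divide the levels into *windows*. Each window has $G$ levels of ordinary splits with $\delta=\delta_0$, then $Q$ levels of product splits, then $Q$ levels of segment splits. The last two kinds are called *special* and use $\delta=\delta_1$. Write $W_v$, $H_v$ and $h_v$ for the quantities at node $v$.

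An internal node at depth $k$ has weight between $2/n$ and $3(2/3)^k$. So the tree has depth at most $D$, and there are at most $J$ windows.

At an ordinary node, $e\in H_v$ confines $W_v$ to a range of ratio $M^2$. Weights fall by a factor of at least $3/2$ along any chain of internal nodes, so this happens for at most $2\log_{3/2}M+1$ nodes. Also $\sum_vW_v/D\le3$ over the internal nodes, and $h_v\le2W_v$. Hence

$$\sum_{v\text{ ordinary}}h_v\le Q,\qquad\sum_{v\text{ special}}h_v\le12JQ.$$

By Proposition 3(b), the total discarded weight is $O(\eta)$. Give each block $b$ the threshold $\theta_b=\delta^2$, where $\delta$ is the parameter of its split. Then

$$\sum_b\theta_bV_b=O(\eta).\tag{7}$$

A pair is *born* at the lowest common ancestor of its ends. By Proposition 3(c), a pair that is never discarded lies in a block of its birth node.

The *terminal nodes* of a window are the nodes on the first level after it, together with the leaves above that level. They partition the elements.

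**(ii) Discarding survivors.** Consider an undiscarded pair $(t,i)$ born at an ordinary node $v$. Call it a *product survivor* if $\{i\}$ is not a terminal node of the window of $v$, and the pair is free in all $Q$ product splits of that window that contain $i$.

Fix $t$ and a node $u\subseteq v$ on the first product level of the window. By Proposition 3(c), the products $i\in u$ for which $(t,i)$ is a product survivor stay together through all $Q$ splits. They end in a node that is not a singleton, so their total weight is at most $(2/3)^QW_u\le W_u/M^4$.

Summing over $u$ and $t$ and using Proposition 3(d), the product survivors born at $v$ have weight at most

$$W_v\cdot\frac{W_v}{M^4}\cdot\frac{M^3}{W_v}=\frac{W_v}M.$$

Define segment survivors symmetrically. Discard all survivors, at an additional cost of at most $6D/M\le6\eta$.

Set the entries of $B$ that belong to discarded pairs to zero. This contributes $O(N^2\eta)$ to the error in (a). Write the remaining matrix as $B_{\rm sp}+\sum_jB_j$. Here $B_{\rm sp}$ holds the pairs born at special nodes, and $B_j$ holds the pairs born at ordinary nodes of window $j$.

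**(iii) Truncating blocks.** Suppose $A=\sum_bA_b$, where $A_b$ is dominated by $w$ and supported on block $b$. Let $\mu^b,\nu^b$ be the probability vectors of that block. Divide the entries of $A_b$ belonging to $(t,i)$ by $V_b\sqrt{\mu^b_t\nu^b_i}$, ignoring zero rows and columns. The result has Frobenius norm at most $N$.

Remove its singular values below $\theta_b$ and undo the scaling. This gives a matrix $\hat A_b$ of rank at most $N^2/\theta_b^2$, which vanishes on the zero rows and columns of $A_b$. Put $\hat A=\sum_b\hat A_b$.

Give each row of $t$ the weight $\rho=\sum_b\theta_bV_b\mu^b_t$, and each column of $i$ the weight $\rho=\sum_b\theta_bV_b\nu^b_i$. The total weight is at most $2N\sum_b\theta_bV_b$. Let $\|\cdot\|_\rho$ be the corresponding weighted Euclidean norm.

Block $b$ has error at most $\theta_bV_b\|\boldsymbol\psi\|_{\mu^b}\|\boldsymbol\phi\|_{\nu^b}$ on vectors $\boldsymbol\psi,\boldsymbol\phi$. Cauchy–Schwarz and the Frobenius bound give

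$$|\boldsymbol\psi^\top(A-\hat A)\boldsymbol\phi|\le\|\boldsymbol\psi\|_\rho\|\boldsymbol\phi\|_\rho,\qquad \sum_{\mathsf r,\mathsf c}\frac{\hat A_b(\mathsf r,\mathsf c)^2}{\rho_{\mathsf r}\rho_{\mathsf c}}\le\frac{N^2}{\theta_b^2},\tag{8}$$

where $\mathsf r$ and $\mathsf c$ range over rows and columns. Both inequalities persist if $\rho$ is increased.

The truncated blocks of one node have total rank at most $k_0=12N^2/\delta_0^5$ if the node is ordinary, and at most $k_1=12N^2/\delta_1^5$ if it is special.

Apply this construction to $B_{\rm sp}$, assigning each pair to one block of its birth node. By (7) and (8), the resulting matrix $\tilde B_{\rm sp}$ contributes $O(N\eta)$ to the error.

**(iv) Compressing a window.** Fix a window $j$. We apply (iii) to $B_j$ in three ways.

- Assign each pair to a block of its birth node. This gives an approximation $X_0$.
- Keep exactly the columns of the products that are terminal nodes. Assign every other pair to a block of a product split in the window, which is possible by (ii). This gives an approximation $X_1$.
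- Proceed symmetrically with rows and segment splits. This gives an approximation $X_2$.

Let $\rho$ be the sum of the three weight systems, plus $\eta/(Jn)$ on every row and column. The first inequality of (8) then holds for each of $B_j-X_0$, $B_j-X_1$ and $B_j-X_2$. By (7), the total weights of these systems, summed over all windows, are $O(N\eta)$.

Let $u$ be a terminal node. A block of a product split has columns only inside the node being split. So the columns of $X_1$ in $u$ have rank at most $Qk_1$. This also holds when $u$ is a singleton, since $N\le k_1$.

On the column coordinates of $u$, take the $\rho$-orthogonal projection whose kernel is the kernel of $X_1$ restricted to those coordinates. Let $\Pi$ be the direct sum of these projections over the terminal nodes. Then $X_1\Pi=X_1$, and each summand has rank at most $Qk_1$. Define $\Pi'$ on the row coordinates in the same way from $X_2^\top$, and set

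$$\tilde B_j=\Pi'^\top X_0\Pi.$$

Using $X_1\Pi=X_1$ and $X_2^\top\Pi'=X_2^\top$, we obtain

$$\begin{aligned}\boldsymbol\psi^\top(B_j-\tilde B_j)\boldsymbol\phi={}&\boldsymbol\psi^\top(B_j-X_1)(\boldsymbol\phi-\Pi\boldsymbol\phi)\\&+(\boldsymbol\psi-\Pi'\boldsymbol\psi)^\top(B_j-X_2)\Pi\boldsymbol\phi\\&+(\Pi'\boldsymbol\psi)^\top(B_j-X_0)\Pi\boldsymbol\phi.\end{aligned}$$

Orthogonal projections do not increase norms, so each term is at most $\|\boldsymbol\psi\|_\rho\|\boldsymbol\phi\|_\rho$ in absolute value. For vectors with entries in $[-1,1]$, the sum over all windows is $O(N\eta)$. Thus $\tilde B=\tilde B_{\rm sp}+\sum_j\tilde B_j$ satisfies (a).

**(v) Cut ranks.** The terms of $\tilde B$ that arise from pairs born at a node $v$ have all their rows and columns in $v$. The projections preserve this, because $v$ is a union of terminal nodes of its window. Such terms affect $\tilde B^u$ only if $v$ is a proper ancestor of $u$.

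Each of the two off-diagonal parts of $\tilde B^u$ therefore receives:

- rank at most $2JQk_1$ from $\tilde B_{\rm sp}$;
- rank at most $Qk_1$ from each window that ends above $u$, since $u$ lies inside one of its terminal nodes;
- rank at most $Gk_0$ from the window containing $u$, and nothing from later windows.

The total is $O(JQk_1+Gk_0)=O(N^2Q^6\eta^{-5}D^{6/7})$. Since $Q=O(\log(D/\eta))$, this proves (b).

**(vi) Size of the entries.** The $\rho$-orthogonal projections do not increase the weighted Frobenius norm in (8). By Cauchy–Schwarz, the absolute entries of a truncated and possibly projected block born at $v$ sum to at most $(N/\theta_b)\rho(v)$. Here $\rho(v)$ is the weight of the rows and columns in $v$, in the weight system used for that block.

There are at most $12/\delta_1$ blocks per node, and the nodes on each of the $D$ levels are disjoint. The total is $O(N^2D\delta_1^{-3})$, which proves (c). ∎

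### A.5 Proof of Theorem 2

**(i) Valid labelings are feasible and accurate.** The $k$-th load at the root is at least $\sum_i\alpha_{ki}(p_i-L_i)$ and at most $\beta'_k$. So the prices of any valid labeling lie in $\mathcal P$.

Let $\boldsymbol\phi$ be the indicator of these prices. The cut matrix of the root is zero, so its label is $\mathbf 0$. Adding conditions 1 and 2 over the tree gives

$$\Big\|\tilde B\boldsymbol\phi+\sum_t\boldsymbol\xi_t\Big\|_1\le3\zeta\sum_v\sigma_v\le\eta.$$

By Theorem 1(a) and (1), the value of the labeling is within $2e^{4\Lambda}\eta$ of $R(\mathbf p)/S$.

**(ii) A near-optimal labeling exists.** Take an optimal $\mathbf p^*$. Multiply each $p^*_i-L_i$ by $1-2\eta$ and round the resulting price down to the grid. By (3), this loses at most $3(4\Lambda+1)e^{4\Lambda}\eta$ in $R/S$.

Let $\boldsymbol\phi$ be the indicator of the rounded prices, and let $\boldsymbol\xi_v$ be a nearest point of $\mathcal N_v$ to $\tilde B^v\boldsymbol\phi$. Additivity of cut matrices gives the required inequalities for the vectors $\boldsymbol\xi_v$.

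Compute the loads from the leaves upward, rounding each up to the next value of the geometric sequence, or keeping it at $0$. Every load obtained is at most

$$\Big(1+\frac{\eta}{D+1}\Big)^{D+1}\big((1-2\eta)\beta'_k+\eta\beta'_k\big)\le e^\eta(1-\eta)\beta'_k\le\beta'_k.$$

So all loads are admissible, and the labeling is valid.

Combining (i), (ii) and (2), the output satisfies

$$\frac{R^*-R(\mathbf p)}S\le(12\Lambda+7)e^{4\Lambda}\eta\le\varepsilon e^{-3\Lambda}\le\varepsilon\,\frac{R^*}S.$$

**(iii) Total complexity.** Each entry of $\tilde B$ appears in at most $2D$ cut matrices. By Theorem 1(c), $1/\zeta\le(ND/\eta)^{O(1)}$. Each constraint has $(D/\eta)^{O(1)}$ admissible loads. The number of labels at a node is therefore at most

$$N(4\tau/\zeta+1)^\tau(D/\eta)^{O(K)}\le\exp(CD^{9/10}),\qquad C=\big((K+1)e^\Lambda/\varepsilon\big)^{O(1)}.$$

Now $CD^{9/10}\le D+C^{10}$ and $e^D=n^{O(1)}$. The recursion examines all triples of labels at each of the $n-1$ internal nodes, which gives the stated time. ∎

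### A.6 Proof of Corollary 1

Scale prices so that $\max_iU_i=1$. By (A1), the purchase probabilities at any two feasible price vectors differ by a factor of at most $e^{2\Lambda}$. With (A2), this gives $R^*\ge e^{-3\Lambda}s_0$. Put $\varepsilon'=\varepsilon e^{-3\Lambda}s_0/4$.

Each customer's expected revenue lies in $[0,1]$. By (3) with $T=1$, it changes by at most $\varepsilon'/3$ when prices are rounded to a grid with $N'=(e^\Lambda/\varepsilon')^{O(1)}$ values per product.

Draw $T=O(m\log N'/\varepsilon'^2)$ independent customers. By Hoeffding's inequality and a union bound over the $(N')^m$ grid vectors, with probability at least $2/3$ the sample revenue is within $\varepsilon'/3$ of $R$ on the grid. It is then within $\varepsilon'$ of $R$ on all of $\mathcal P$.

Apply Theorem 2 to the sample with accuracy $\varepsilon/2$. The output has true revenue at least $(1-\varepsilon/2)R^*-2\varepsilon'\ge(1-\varepsilon)R^*$. ∎

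### A.7 Proof of Theorem 3

Take a cubic graph on $[m]$ with vertex cover number $\mathrm{vc}$. This number is APX-hard to compute (Alimonti and Kann, 2000), and $\mathrm{vc}\ge m/2$. So estimating it within $\gamma_0m$ is NP-hard for some constant $\gamma_0>0$.

Fix a small rational constant $\gamma\in(0,1/4)$. All prices lie in $[1,2]$, and all sensitivities equal $b=\gamma^{-2}$. We omit the common normalization of the segment weights.

**(i) Segments.** A segment has one or two *target* products $j,j'$, where $j=j'$ is allowed, and a valuation $\upsilon\le3$. With $Y=\lceil3b+\ln(m/\gamma)\rceil$, put

$$a_{ti}=b\upsilon-Y(i-j)^2(i-j')^2.$$

This has the form $\bar u_{ti}$ with $g_i=-Yi^4$ and $\mathbf x_i=(i,i^2,i^3)$. If every segment has a single target, we use $a_{ti}=b\upsilon-Y(i-j)^2$ instead, which has $r=1$. Assumptions (A1) and (A2) hold with $\Lambda=2b$, since the all-ones price vector will be feasible.

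The non-target products satisfy $\sum_ie^{u_{ti}}\le\gamma$, so they affect a segment's revenue by $O(\gamma)$. We use two kinds of segment.

- A *loyal* segment has one target $j$ and $\upsilon=3$. Its revenue is $p_j\pm O(\gamma)$.
- A *thrifty* segment has $\upsilon=1+\gamma$. A target priced at $1+2\gamma$ or more has $e^{u_{ti}}\le e^{-1/\gamma}\le\gamma$. So the revenue is always at most $1+O(\gamma)$, and it is $O(\gamma)$ if all targets are priced this high. It is at least $1-O(\gamma)$ if some target has price $1$.

**(ii) Three coefficients.** Create a loyal segment for each vertex and a thrifty segment for each of the $3m/2$ edges, all of weight $1$.

Let $C=\{j:p_j<1+2\gamma\}$, and let $k$ be the number of edges that $C$ leaves uncovered. Revenue is at most $7m/2-|C|-k+O(\gamma m)$, and $|C|+k\ge\mathrm{vc}$. Conversely, price a minimum cover at $1$ and all other products at $2$. This shows that

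$$R^*=7m/2-\mathrm{vc}\pm O(\gamma m).$$

**(iii) Many constraints.** For each vertex, create a loyal segment of weight $2$ and a thrifty segment of weight $1$. For each edge $jj'$, impose $p_j+p_{j'}\le3$.

The two segments of $j$ yield at most $3+O(\gamma)$ if $p_j\le3/2$, and at most $4+O(\gamma)$ in any case. Up to $O(\gamma)$, they yield $3$ at price $1$ and $4$ at price $2$. The products priced above $3/2$ form an independent set. Conversely, any independent set can be priced at $2$ with the rest at $1$. Hence

$$R^*=4m-\mathrm{vc}\pm O(\gamma m).$$

In both cases, a $(1-\varepsilon_0)$-optimal price vector determines $\mathrm{vc}$ within $O((\gamma+\varepsilon_0)m)$. For small enough constants $\gamma$ and $\varepsilon_0$, this error is below $\gamma_0m$. ∎
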